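# Lie Brackets and the Worst-Case Physical Margin of Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far safety constraints must be tightened so that continuous-time safety implies safety under some zero-order-hold input with time-step $T$. We consider a finite horizon and smooth, bounded control-affine dynamics with uniformly independent input fields and a compact convex input set. The margin is the worst case over finite families of constraints with bounded first and second derivatives, which may depend on time and contain integral terms. For polytopic or strongly convex input sets we prove a dichotomy: the margin has exact order $T^2$ if every face of the input set spans an involutive distribution, and exact order $T$ otherwise. We also identify the exponent of the margin for every semialgebraic input set, and show that every exponent in $[1,2]$ occurs for some convex input set. The upper bounds need no barrier function or spare control authority, and the lower bounds apply to all zero-order-hold controllers.

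## I. Introduction

Control barrier functions (CBFs) certify safety in continuous time [2], but they are usually implemented through a zero-order hold (ZOH). Breeden, Garg and Panagou [1] measured the resulting loss by the *physical margin*, the amount by which the safe set effectively shrinks. They reduced it from order $T$, as in [3], to order $T^2$, and asked whether higher-order approximations could reduce it further. Their margin describes a particular sufficient condition, whose guarantee holds as long as the condition stays feasible. This leaves open how much of the safe set is lost to sampling itself, particularly when several constraints compete for a bounded input.

Later work gives further sufficient conditions [4]–[6]. Reachability methods allow for one step of motion, which gives margins linear in $T$ [7], [8]. The closest earlier results concern terminal states. For commuting input fields, Veliov obtained order $2$ for performance indices and order $3/2$ for nonconvex reachable sets [9]; see also [10]. Two noncommuting fields are treated in [11], and exact reachability under sampling in [12]. Safety is a different problem, because the constraints must hold at all times and a ZOH trajectory can in general follow a given trajectory only to within $O(T)$.

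This paper studies the best margin that any ZOH controller can guarantee on a finite horizon, given only derivative bounds on the constraints. We first define a *bracket defect*, which measures how far Lie brackets push velocities out of the admissible set. We then bound the margin from above and below in terms of this defect (Theorems 1 and 2). Together the bounds give the exact order for polytopic and strongly convex input sets, and the exact exponent for semialgebraic ones (Theorem 3). In this worst-case sense, no method improves on $T^2$, and for many systems no method improves on $T$. The two systems simulated in [1] fall on opposite sides of this divide.

The proofs use several classical ideas: Goh's transformation [13], bracket motion generated by oscillation [14], and spline quasi-interpolation and Marchaud's doubling argument [15].

## II. Preliminaries and Problem Formulation

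**Notations:** Let $\|\cdot\|$ be the 2-norm, $g^+=(g^{\rm T}g)^{-1}g^{\rm T}$, and $[X,Y]=DY\,X-DX\,Y$. For $\xi,\zeta\in\mathbb R^m$, define the antisymmetric bilinear maps
$$B_x(\xi,\zeta)=[g\xi,g\zeta](x),\qquad \Gamma_x=g^+(x)B_x .$$
For a row vector $\ell$, the *slack* $\sigma_\ell(y)=\max_{u\in U}\ell u-\ell y$ is affine in $y$ and nonnegative on $U$. The constants $c,C>0$, and those implied by $O(\cdot)$, may change from line to line. They never depend on $T$, the initial state, the input or the constraints. We write $A\asymp B$ if $cB\le A\le CB$. Throughout, $T$ is sufficiently small.

**Problem formulation:** Fix a horizon $\tau>0$ and consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m. \tag{1}$$
The following assumption holds throughout.

**Assumption 1.** The functions $f,g$ are $C^3$ and are bounded together with their first three derivatives. Moreover, $g^{\rm T}g\succeq cI$, and $U$ is compact and convex with nonempty interior.

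Let $x_u$ be the trajectory from $x_0$ under a measurable input $u$. A *ZOH input* takes values in $U$ and is constant on each cell $[t_k,t_{k+1})$, where $t_k=kT$.

A *constraint* is a pair of scalar functions $h(t,x),q(t,x)$ whose gradients in $(t,x)$ are bounded by $1$ and $1$-Lipschitz. Its value along $x_u$ is
$$H_u(t)=h(t,x_u(t))+\int_0^t q(s,x_u(s))\,ds .$$
Fixed and moving obstacles have $q=0$. The integral term allows budgets such as accumulated heat. It becomes an ordinary state constraint once an integrator is appended to (1).

**Definition 1 (Worst-case physical margin).** $\delta(T)$ is the infimum of all $\delta\ge0$ with the following property. For every $x_0$ and every finite family of constraints, if some measurable $U$-valued input keeps all of them $\le-\delta$ on $[0,\tau]$, then some ZOH input keeps all of them $\le0$ on $[0,\tau]$.

**Problem 1.** Determine the order of $\delta(T)$ from $f$, $g$ and $U$.

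**Comparison metric:** For a triangle $y_0,y_1,y_2\in U$, write $\bar y=(y_0+y_1+y_2)/3$ and $d_i=y_i-y_0$.

**Definition 2 (Bracket defect).** For $\eta>0$,
$$\kappa(\eta)=\sup_{x,\,y_0,y_1,y_2}\operatorname{dist}\big(g(x)\bar y+\eta B_x(d_1,d_2),\ g(x)U\big).$$

Clearly $\kappa(\eta)\le C\eta$. By convex separation,
$$\kappa(\eta)=\sup_{x,\,y_0,y_1,y_2,\,\|p\|\le1}\big\{\eta\,pB_x(d_1,d_2)-\sigma_{pg(x)}(\bar y)\big\}. \tag{2}$$

A face of $U$ with direction space $L$ is *involutive* if $B_x(L,L)\subseteq g(x)L$ for all $x$. This is the Frobenius condition for the distribution $g(x)L$. We count $U$ as one of its own faces, and it is involutive exactly when $B_x=g(x)\Gamma_x$ for all $x$.

We call $U$ *strongly convex* if $\|y-o(\ell)\|^2\le C\sigma_\ell(y)$ for all $y\in U$ and unit $\ell$, where $o(\ell)$ maximizes $\ell$ over $U$. Ellipsoids are examples. All proper faces of such a set are points.

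We will use the following form of Goh's transformation.

**Lemma 1.** Let $u,v$ be bounded measurable inputs, not necessarily in $U$, and let $w(t)=\int_0^t(v-u)$. Suppose that $w$ and a measurable function $e$ are $O(\epsilon)$ on $[0,\tau]$, where $\epsilon\le1$. Write $x=x_u$. Then:

(i) $x_{v+e}=x+O(\epsilon)$.

(ii) If $\int_0^t w$ and $\int_0^t\big(g(x)e+B_x(w,\tfrac{u+v}2)\big)$ are $O(\epsilon^2)$ for all $t\in[0,\tau]$, then $x_{v+e}=x+g(x)w+O(\epsilon^2)$.

*Proof.* Let $y=x_{v+e}$, $X=gw$, $V=g(v-u)$, and $z=y-X(y)+\frac12DX(y)X(y)$. With all fields evaluated at $y$,
$$\dot z=f+gu+ge-DX(f+gu+V)+\tfrac12(DV\,X+DX\,V)+O(\epsilon^2).$$
Since $y-z=X+O(\epsilon^2)$, this becomes
$$\dot z=f(z)+g(z)u+ge+\big[gw,\ f+g\tfrac{u+v}2\big]+O(\epsilon^2).$$
Gronwall's inequality gives (i). The term $ge$ and the bracket may therefore be evaluated at $x$, at a cost of $O(\epsilon^2)$. The term $[gw,f](x)$ is a Lipschitz matrix function of time applied to $w$, so under (ii) its integral is $O(\epsilon^2)$ by parts. The integral form of Gronwall's inequality then gives $z=x+O(\epsilon^2)$. ∎

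## III. New Methods and Their Optimality

### A. Replacing a Continuous-Time Input by a Held Input

We first express the geometric conditions as inequalities between brackets and slacks. Consider two cases:

- **Case A.** The columns of $g$ commute, or $U$ is a polytope or strongly convex and all its faces are involutive. Set $\epsilon=T^2$ and $\theta=1$.
- **Case B.** $\kappa(\eta)=O(\eta^a)$ for some $a\in[1,2)$. Set $\epsilon=T^a$ and $\theta=1-1/a$.

Every system satisfies Case B with $a=1$.

**Lemma 2.** (i) If $U$ is not involutive, or $U$ is a polytope with a non-involutive facet, then $\kappa(\eta)\ge c\eta$.

(ii) In Case A there is a bounded Lipschitz row-vector function $\Psi(x,\ell)$, defined for $\|\ell\|\le1$, such that for all $y,y'\in U$,
$$|\ell\Gamma_x(y,y')-\Psi(x,\ell)(y'-y)|\le C\big(\sigma_\ell(y)+\sigma_\ell(y')\big). \tag{3}$$

(iii) In Case A, and in Case B with $a>1$, $U$ is involutive, and for every triangle and $\|\ell\|\le1$,
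$$|\ell\Gamma_x(d_1,d_2)|\le C\big(\sigma_\ell(y_0)+\sigma_\ell(y_1)+\sigma_\ell(y_2)\big)^\theta. \tag{4}$$

*Proof.* (i) Choose $x$, a triangle in the face, and a unit $p$ that annihilates $g(x)L$ but not $B_x(d_1,d_2)$. Choose the sign of $p$ so that $pg(x)$ is maximized on the face. Order the vertices so that $pB_x(d_1,d_2)>0$, and apply (2).

(ii) If the columns commute, take $\Psi=0$. Otherwise we use the identity
$$\Gamma_x(y,y')=\Gamma_x(y-o,y'-o)+\Gamma_x(o,y'-y), \tag{5}$$
valid for every $o$.

Let $U$ be strongly convex. Adding the defining inequalities for unit $\ell,\ell'$ gives
$$\|o(\ell)-o(\ell')\|^2\le C(\ell-\ell')(o(\ell)-o(\ell')),$$
so $o$ is Lipschitz on the unit sphere. Hence $\Psi(x,\ell)=\ell\Gamma_x(o(\ell/\|\ell\|),\cdot)$, extended by zero at $\ell=0$, is Lipschitz. Now (3) follows from (5) and strong convexity.

Let $U$ be a polytope with outer facet normals $\ell^j$, and pick a point $o^j$ on each facet. By involutivity, $\ell^j\Gamma_x$ vanishes on $\ker\ell^j\times\ker\ell^j$. Therefore
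$$|\ell^j\Gamma_x(y-o^j,y'-o^j)|\le C\big(\sigma_{\ell^j}(y)+\sigma_{\ell^j}(y')\big).$$
Triangulate the normal fan of $U$ without adding rays. This gives continuous piecewise-linear functions $\lambda_j\ge0$ with $\ell=\sum_j\lambda_j(\ell)\ell^j$. The normals with $\lambda_j(\ell)>0$ have a common maximizer, so $\sigma_\ell=\sum_j\lambda_j(\ell)\sigma_{\ell^j}$. By (5), the function $\Psi(x,\ell)=\sum_j\lambda_j(\ell)\,\ell^j\Gamma_x(o^j,\cdot)$ satisfies (3).

(iii) In Case A, sum (3) around the triangle, using
$$\Gamma_x(d_1,d_2)=\Gamma_x(y_0,y_1)+\Gamma_x(y_1,y_2)+\Gamma_x(y_2,y_0). \tag{6}$$
In Case B, involutivity follows from (i). Apply (2) to a fixed multiple of $\ell g^+(x)$, with both orderings of the triangle. This gives $\eta|\ell\Gamma_x(d_1,d_2)|\le\sigma_\ell(\bar y)+C\eta^a$. Take $\eta=\sigma_\ell(\bar y)^{1/a}$, or let $\eta\to0$ if this slack is zero. ∎

The first main result constructs a held input whose trajectory follows *local averages* of a given trajectory. Such averages respect all smooth constraints to second order.

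**Theorem 1.** Assume Case A or Case B. For every $x_0$ and measurable $u:[0,\tau]\to U$, there are a ZOH input $v$ and probability measures $\mu_t$ on $[0,\tau]$ such that, for all constraints simultaneously,
$$\Big|H_v(t)-\int H_u\,d\mu_t\Big|\le C\epsilon,\qquad t\in[0,\tau]. \tag{7}$$
Moreover, $\|x_v(\tau)-x_u(\tau)\|\le C\epsilon$. In particular, $\delta(T)\le C\epsilon$.

*Proof.* In Case B with $a=1$, hold the mean of $u$ on each cell, let $\mu_t$ be the point mass at $t$, and apply Lemma 1(i). In the remaining cases $B_x=g\Gamma_x$ and (4) holds.

Write $x=x_u$. It suffices to find $v$, and measures $\mu_t$ with mean $t$ and variance $O(T^2)$, such that
$$x_v(t)=\int x\,d\mu_t+O(\epsilon),\qquad \int_0^t(x_v-x)=O(\epsilon). \tag{8}$$
Indeed, expanding $h$ about $(t,\int x\,d\mu_t)$ then gives (7) for the term $h$. Since $x_v-x=O(T)$, expanding $q$ about $x(s)$ and integrating by parts shows that the integral terms of $H_v$ and $H_u$ differ by $O(\epsilon)$. The integral term of $H_u$ has a Lipschitz derivative, so it is within $O(T^2)$ of its $\mu_t$-average. Finally, $\mu_\tau$ must be the point mass at $\tau$, which gives the endpoint estimate.

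Let $N=\lfloor\tau/T\rfloor$. It is enough to work on $[0,NT]$. On the remaining partial cell we hold the mean of $u$, and (8) persists with $\mu_t$ supported on the two ends of that cell.

*Step 1: Averaging.* Extend $u$ to $\mathbb R$ by even reflection at $0$ and $NT$. Define
$$W(t)=\int_0^tu,\qquad Y_k=\frac1T\int_{t_k-T/2}^{t_k+T/2}W,\qquad b_k=\frac{Y_{k+1}-Y_k}{T}.$$
Then $b_k\in U$, because it is the average of $u$ against the hat function on $J_k=[t_k-T/2,\,t_{k+1}+T/2]$. These hats, scaled to height one, sum to one.

Let $Y$ be the linear interpolant of the $Y_k$, and put $b=\dot Y$ and $w^1=Y-W=O(T)$. Direct integration gives
$$\int_{t_k}^{t_{k+1}}w^1=\frac{T^2}8(z_{k+1}-z_k),\qquad z_k=\frac4{T^2}\int_{-T/2}^{T/2}\big(\tfrac T2-|s|\big)u(t_k+s)\,ds\in U. \tag{9}$$

Next choose weights $K_i$ that sum to one.

- In Case A, take $K_{-1}=K_0=K_1=1/3$.
- In Case B, fix $\beta\in(2,1/\theta)$ and take $K_i\propto(1+|i|)^{-1-\beta}$ for $|i|\le N/4$.

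All other weights are zero. Put $Z(t)=\sum_iK_iY(t+iT)$, $v^0=\dot Z$ and $w^2=Z-Y$. Thus $v^0$ is the ZOH input with values $v^0_k=\sum_iK_ib_{k+i}$. With $\bar K_i=\sum_{j\ge i}K_j$,
$$w^2(t_k)=T\sum_{i\ge1}\bar K_i\,(b_{k+i-1}-b_{k-i}). \tag{10}$$
Since $W$ is odd, $Y(0)=Z(0)=0$. Also $\sum_i i\bar K_i\le C$. Telescoping (9) and (10) therefore shows that $w=w^1+w^2=\int_0^t(v^0-u)$ satisfies
$$w=O(T),\qquad \int_0^tw=O(T^2). \tag{11}$$

The weights are symmetric and nonincreasing in $|i|$. Hence $Z(t_k)$ is a mixture of uniform averages of $W$ over intervals $[t_k-r,t_k+r]$, where $r\le NT/2$ and $r^2$ has mean $O(T^2)$. Such an interval crosses at most one end of $[0,NT]$. If it does, the average of $W$ over its largest part symmetric about that end equals the value of $W$ at that end, so we may move this mass to the end.

Interpolating linearly in $t$, we obtain $Z(t)=\int W\,d\mu_t$, where $\mu_t$ is a probability measure on $[0,NT]$ with $\int(s-t)^2d\mu_t(s)=O(T^2)$. This measure does not depend on $u$, and testing with constant $u$ shows that its mean is $t$. Since
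$$x(s)=x(t)+f(x(t))(s-t)+g(x(t))(W(s)-W(t))+O(|s-t|^2),$$
we conclude that
$$\int x\,d\mu_t=x(t)+g(x(t))w(t)+O(T^2). \tag{12}$$

*Step 2: Restoring the bracket motion.* On cell $k$, let $\Gamma_k=\Gamma_{x(t_k)}$ and
$$e=-\Gamma_k\big(w^1,\tfrac{u+b}2\big)-\Gamma_k\big(w^2,\tfrac{b+v^0}2\big)=O(T).$$
For any fixed antisymmetric bilinear $\Gamma$,
$$\Gamma\big(w,\tfrac{u+v^0}2\big)-\Gamma\big(w^1,\tfrac{u+b}2\big)-\Gamma\big(w^2,\tfrac{b+v^0}2\big)=\tfrac12\tfrac d{dt}\Gamma(w^1,w^2).$$
Since $\Gamma_{x(t)}$ is Lipschitz in $t$, integration by parts and (11) verify the hypotheses of Lemma 1(ii), with $T$ in place of $\epsilon$. By (11) and (12), the input $v^*=v^0+e$ satisfies (8).

However, $v^*$ need not be held or lie in $U$. By Lemma 1(i), it remains to find a ZOH input $v$ with $\int_0^t(v^*-v)=O(\epsilon)$. Since $e=O(T)$, it suffices to achieve this at the sampling times.

*Step 3: Duality.* Write the maximum of the norms below as a maximum over row vectors $\pi_j$ with $\sum_j\|\pi_j\|\le1$, and put $\ell_k=\sum_{j>k}\pi_j$. The minimax theorem gives
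$$\min_{v\in U^N}\ \max_{1\le j\le N}\Big\|\int_0^{t_j}(v^*-v)\Big\|=\max_\pi\,(E-S), \tag{13}$$
where, with $\sigma_k=\sigma_{\ell_k}$,
$$E=\sum_k\ell_k\int_{t_k}^{t_{k+1}}e,\qquad S=T\sum_k\sigma_k(v^0_k)=\sum_iK_iD_i,\qquad D_i=T\sum_k\sigma_k(b_{k+i}).$$

Fix $\pi$ and let $\Omega_k=\ell_k\Gamma_k$. Set $\Omega_k=0$ and $\sigma_k=0$ for $k\notin\{0,\dots,N-1\}$. Then $\sum_k\|\Omega_{k+1}-\Omega_k\|\le C$. Consequently, in any sum $\sum_k\Omega_k(\cdot,\cdot)$ with bounded arguments, *shifting the index of $\Omega$ by $i$ changes the sum by $O(|i|)$*. Define
$$I_r=T\sum_k\Omega_k(b_k,b_{k+r}).$$
Let $\Lambda=|I_1|+|I_2|$ in Case A, and $\Lambda=\sup_{r\ge1}|I_r|/r$ in Case B.

*Step 4: Reduction to $\Lambda$.* We claim that
$$|E|\le CT(S^\theta+\Lambda+T). \tag{14}$$
Writing $\frac{u+b}2=b+\frac{u-b}2$ splits $-E$ into three parts.

The first part is $\frac12\sum_k\int\Omega_k(w^1,u-b_k)$. On cell $k$, $Y(t)$ is an average of $W$ over $J_k$ with mean time $t$. Hence
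$$w^1(t)=\int_{J_k}\varphi_t(s)\,(u(s)-b_k)\,ds\quad\text{with }|\varphi_t|\le1 .$$
Put $s_k=\sum_{|i|\le1}\sigma_k(b_{k+i})$. Because the hats sum to one, $\int_{J_k}\sigma_k(u)\le Ts_k$. Also $T\sum_ks_k\le CS$. Apply (4) to the triangles $(b_k,u(s),u(t))$ and use Jensen's inequality. The first part is then at most $CT^2\sum_ks_k^\theta\le CTS^\theta$ in absolute value.

By (9) and an index shift, the second part is
$$\frac{T^2}8\sum_k\Omega_k(z_{k+1}-z_k,b_k)=\frac{T^2}8\sum_k\Omega_k(z_k,b_{k-1}-b_k)+O(T^2).$$
Each summand on the right equals $\Omega_k(b_{k-1}-z_k,b_k-z_k)-\Omega_k(b_{k-1},b_k)$. Since $\sigma_k(z_k)\le2s_k$, inequality (4) bounds this part by $CT(S^\theta+|I_1|+T)$.

By (10), the third part, which contains $w^2$, has the form
$$T^2\sum_{i,j}\alpha_i\gamma_j\sum_k\Omega_k(b_{k+i},b_{k+j}),\qquad \sum_i(1+|i|)(|\alpha_i|+|\gamma_i|)\le C .$$
In Case A the coefficients vanish unless $|i|,|j|\le1$. After an index shift, $T$ times the inner sum equals $\pm I_{|j-i|}+O(T(|i|+|j|))$, where $I_0=0$. This part is therefore $O(T\Lambda+T^2)$, which proves (14).

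*Step 5: Case A.* Let $\Psi_k=\Psi(x(t_k),\ell_k)$, extended by zero. This sequence has total variation $O(1)$. For $r=1,2$, an index shift, (3) and summation by parts give
$$I_r=T\sum_k\Psi_k(b_{k-1+r}-b_{k-1})+O(S+T)=O(S+T).$$
Thus $E-S\le(CT-1)S+CT^2\le CT^2$, as required in (13).

*Step 6: Case B.* Let $1\le r\le N/12$ and $0\le i<r$. By (6) and index shifts,
$$2I_r-I_{2r}=T\sum_k\Omega_k(b_{k+i+r}-b_{k+i},\ b_{k+i+2r}-b_{k+i})+O(Tr).$$
Average over $i$ and apply (4) and Jensen's inequality. The choice of weights gives $\frac1r\sum_{0\le i<3r}D_i\le Cr^\beta S$, so
$$\Big|\frac{I_r}r-\frac{I_{2r}}{2r}\Big|\le Cr^{\beta\theta-1}S^\theta+CT .$$
For $r>N/12$ we have directly $|I_r|/r\le CT$. Since $\beta\theta<1$, repeated doubling yields $\Lambda\le CS^\theta+CT\log(1/T)$. By (14) and Young's inequality,
$$E-S\le CTS^\theta-S+CT^2\log(1/T)\le CT^{1/(1-\theta)}=CT^a .\qquad∎$$

**Remark 1.** The input $v$ is obtained from a linear filter followed by the convex program (13). If the columns of $g$ commute, the filter alone suffices, and the condition $g^{\rm T}g\succeq cI$ is not used.

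**Remark 2.** The endpoint estimate allows iteration. Let the constraints be time-invariant with $q=0$, and let $\tau$ be a multiple of $T$. Suppose that from each point of a set $X$, some input keeps every $h\le-C\epsilon$ on $[0,\tau]$ and ends at a point whose $C\epsilon$-ball lies in $X$. Then every point of $X$ can be kept safe for all time by a ZOH input.

### B. A Lower Bound for All Held Inputs

We now show that the bracket defect is a real obstruction. The next lemma provides constraints that detect bracket motion.

**Lemma 3.** Let $\bar x$ be the trajectory from $x_0$ under a constant input $\bar y\in U$. Let $P(x)$ be a row-vector function with $C^3$ norm $O(1)$ such that $Pg\equiv\ell$ is constant. Then
$$H^P_u(t)=\int_0^tP(\bar x)\,g(x_u)(u-\bar y)\,ds$$
is the value of a constraint, up to a constant factor. If $w(t)=\int_0^t(u-\bar y)$ is $O(\eta)$, then
$$H^P_u(t)=\ell w(t)+\frac12\int_0^tP(\bar x)B_{\bar x}(w,\dot w)\,ds+O(\eta^2). \tag{15}$$

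*Proof.* Take $h=P(\bar x(t))(x-\bar x(t))$ and $q=-\partial_th-P(\bar x(t))(f(x)+g(x)\bar y)$. Cut both off outside a ball about $x_0$, of fixed radius, that contains all trajectories. This proves the first claim.

By Lemma 1(i), $x_u-\bar x=O(\eta)$. Hence $\zeta=x_u-\bar x-g(\bar x)w$ and its derivative are $O(\eta)$. The integrand of $H^P_u$ equals
$$\ell\dot w+P(\bar x)\,D(g\dot w)(\bar x)\,\big(g(\bar x)w+\zeta\big)+O(\eta^2).$$
The term in $\zeta$, and the part symmetric in $(w,\dot w)$, integrate by parts to $O(\eta^2)$. The antisymmetric part is $\frac12P(\bar x)B_{\bar x}(w,\dot w)$. ∎

**Theorem 2.** There is $c>0$ such that $\delta(T)\ge c\,\big(T^2+\kappa(cT)\big)$. Families of at most $2n+2m+1$ constraints suffice for this bound.

*Proof.* Constants may be added to $h$, and each inequality used below is a constraint after division by a constant. It therefore suffices to give a family that some measurable input satisfies, and to bound from below its largest violation $\rho$ under an arbitrary ZOH input.

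*Step 1: The term $T^2$.* Take $u(t)=y+td$, with $y$ interior to $U$ and $d\ne0$ small and fixed. Impose $\pm(x-x_u(t))_i\le0$ for all $i$. If $u_0$ is held on the first cell, the deviation from $x_u$ there is
$$t\,g(x_0)(u_0-y)+\tfrac{t^2}2\big(O(\|u_0-y\|)-g(x_0)d\big)+O(t^3).$$
The coefficients of a quadratic in $t/T$ are bounded by a multiple of its supremum on $[0,1]$. The linear coefficient gives $T\|u_0-y\|\le C(\rho+T^3)$. The quadratic coefficient then gives $T^2\le C(\rho+T^3)$. Hence $\delta(T)\ge cT^2$.

*Step 2: Choice of a triangle.* Put $\eta=T/576$ and $\eta'=\eta/72$. By Step 1, it remains to find a family with $\kappa(\eta')\le C(\rho+T^2)$. We may assume that $\kappa(\eta')>0$ and $\rho\le\eta$.

Choose $x$, $p$ and a triangle that attain at least half of $\kappa(\eta')$ in (2). Let $\ell=pg(x)$ and $\sigma=\sigma_\ell(\bar y)$. Define on $\mathbb R^n$
$$P=\ell g^++p(I-gg^+),\qquad \omega=P\,B(d_1,d_2),\qquad M=\sup|\omega| .$$
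Then $Pg\equiv\ell$ and $P(x)=p$, so
$$\tfrac12\kappa(\eta')\le\eta'M-\sigma. \tag{16}$$
In particular, $\sigma=O(\eta)$.

All possible functions $\omega$ lie in one finite-dimensional space of bounded Lipschitz functions. Hence $\omega$ is $CM$-Lipschitz. After exchanging $y_1$ and $y_2$ if necessary, choose $x_0$ with $\omega(x_0)\ge3M/4$. Then $\omega(\bar x(t))\ge M/2$ on $[0,\tau_0]$, where $\tau_0\in(0,\tau]$ is a constant.

*Step 3: The constraints.* Let $u$ cycle through $y_0,y_1,y_2$, spending time $\eta$ at each. Then $w=\int(u-\bar y)$ runs around the triangle with vertices
$$0,\qquad -\eta(d_1+d_2)/3,\qquad \eta(d_1-2d_2)/3 .$$
Over each period, of length $3\eta$, we have $\frac12\oint w\wedge dw=\frac{\eta^2}6\,d_1\wedge d_2$. Also $|\ell w|\le2\eta\sigma=O(\eta^2)$.

Let $\Phi$ be the vector obtained by applying Lemma 3 to the rows of $g^+$. Freezing the coefficients in (15) on each period gives
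$$H^P_u(t)=\frac\eta{18}\int_0^t\omega(\bar x)+O(\eta^2),\qquad \Phi_u=w+\gamma+O(\eta^2),$$
where $\gamma(t)=\frac\eta{18}\int_0^t\Gamma_{\bar x}(d_1,d_2)$.

Let $e_1,\dots,e_m$ be left singular vectors of the matrix $[d_1\ d_2]$. Let $s_1,s_2$ be its singular values, and set $s_i=0$ for $i>2$. For a large enough constant $C_1$, the input $u$ satisfies on $[0,\tau]$
$$|(x-\bar x)_i|\le C_1\eta,\qquad |e_i\cdot(\Phi-\gamma)|\le2\eta s_i+C_1\eta^2,\qquad H^P\ge\frac\eta{18}\int_0^t\omega(\bar x)-C_1\eta^2. \tag{17}$$

*Step 4: Held inputs fall behind.* Let a ZOH input $v$ violate (17) by at most $\rho$. From now on, put $w=\int(v-\bar y)$ and $\xi=\Phi_v-\gamma$.

The first group in (17) gives $x_v-\bar x=O(\eta)$. The derivative of $g^+(\bar x)(x_v-\bar x)$ is then $\dot w+O(\eta)$, so $w=O(\eta)$. Likewise $\dot\xi=\dot w+O(\eta)$. With $\Omega_t=P(\bar x(t))B_{\bar x(t)}$, integration by parts gives
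$$\int\Omega_t(w,\dot w)=\int\Omega_t(\xi,\dot w)+O(\eta^2).$$

Since $s_1e_1\wedge s_2e_2=\pm d_1\wedge d_2$, the second group in (17) gives, for all $t,t'$,
$$|\Omega_t(\xi(t),\xi(t'))|\le8\eta^2M+C\eta(\rho+\eta^2).$$
Because $v$ is held, $\dot w=(\xi(t_{k+1})-\xi(t_k))/T+O(\eta)$ on each full cell. Therefore
$$\tfrac12|\Omega_t(\xi,\dot w)|\le\frac{8\eta^2M}T+C(\rho+\eta^2)=\frac{\eta M}{72}+C(\rho+\eta^2).$$

Let $t_*\ge\tau_0/2$ be the last sampling time in $[0,\tau_0]$. Since $\ell\dot w\le\sigma$, (15) yields
$$H^P_v(t_*)\le t_*\big(\sigma+\eta M/72\big)+C(\rho+\eta^2).$$
The last constraint in (17) requires $H^P_v(t_*)\ge t_*\eta M/36-C_1\eta^2-\rho$. Hence
$$\eta'M-\sigma\le C(\rho+T^2), \tag{18}$$
and (16) completes the proof. ∎

**Remark 3.** The family (17) depends on $T$ and generally has integral terms. These terms disappear if $f=0$, the origin is interior to $U$, and $U$ is not involutive. In that case choose a fixed triangle with $\bar y=0$, and $p$ with $\ell=0$ and $M>0$. Then $\bar x$ is constant, all constraints in (17) are affine in $(t,x)$ with $q=0$, and (18) gives $\rho\ge cT$.

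### C. The Order of the Margin

**Theorem 3.** Under Assumption 1, the margin in Definition 1 satisfies the following.

(a) If $U$ is a polytope or is strongly convex, then $\delta(T)\asymp T^2$ when every face of $U$ is involutive, and $\delta(T)\asymp T$ otherwise.

(b) If the columns of $g$ commute, then $\delta(T)\asymp T^2$.

(c) If $\kappa(\eta)\asymp\eta^a$ near zero with $a\in[1,2)$, then $\delta(T)\asymp T^a$.

(d) If $U$ is semialgebraic, then either (c) applies with a rational $a$, or $cT^2\le\delta(T)\le C_bT^b$ for every $b<2$.

*Proof.* Parts (b) and (c), and the first half of (a), follow from Theorems 1 and 2.

Every proper face of a polytope is an intersection of facets. So if $U$ and all its facets are involutive, then all its faces are. Thus, for either type of set in (a), a non-involutive face implies $\kappa(\eta)\asymp\eta$ by Lemma 2(i), and (c) applies.

For (d), Lemma 2(i) lets us assume that $U$ is involutive. Then $\kappa(\eta)$ is comparable to the supremum over $\Gamma\in\{\Gamma_x\}$ of
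$$\sup_{y_0,y_1,y_2}\operatorname{dist}\big(\bar y+\eta\Gamma(d_1,d_2),U\big).$$
This expression is convex and even in $\Gamma$. We may therefore replace $\{\Gamma_x\}$ by its symmetric convex hull, which lies between two balls of its linear span. Let $\tilde\kappa(\eta)$ be the supremum over the unit ball of that span. Then
$$c\tilde\kappa(c\eta)\le\kappa(\eta)\le C\tilde\kappa(C\eta).$$
By the Tarski–Seidenberg theorem, $\tilde\kappa$ is semialgebraic. A nonnegative semialgebraic function of one variable either vanishes near $0^+$ or is comparable there to a rational power [16]. Hence either (c) applies or $\kappa(\eta)=O(\eta^2)$. In the latter case, Theorem 1 applies with every exponent in $[1,2)$. ∎

None of these orders depends on the drift $f$.

## IV. Case Studies

**Spacecraft.** The pointing system of [1] is $\dot p=\omega\times p$, $\dot\omega=u$. Its input fields commute, as do those of any mechanical system $\ddot r=F(r,\dot r)+G(r)u$. If the relevant trajectories lie in a bounded region, we may cut off the dynamics outside a larger one and apply Theorem 1 with Remark 1. A margin $O(T^2)$ then suffices for any number of constraints of any relative degree, even when the input saturates.

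**Unicycle.** The other system of [1] is
$$\dot x_1=u_1\cos x_3,\qquad\dot x_2=u_1\sin x_3,\qquad\dot x_3=u_2 .$$
Here $U$ is not involutive, so $\delta(T)\asymp T$. This is consistent with the quadratic margin in [1], which presupposes feasibility.

If the unicycle can reverse, which the one simulated in [1] cannot, the obstruction is parallel parking. Take $U=[-1,1]^2$, $\tau=1$, $x_0=0$ and $\eta=T/40$. Cycle through the inputs $(0,1)$, $(1,0)$, $(0,-1)$, $(-\cos\eta,0)$, each for time $\eta$. The trajectory satisfies
$$|x_1|\le\eta,\qquad|x_3|\le\eta,\qquad x_2\ge(t/4-\eta)\sin\eta .$$
Suppose a ZOH input violates these inequalities by at most $\eta/10$. The first two force $|u_1|\le3\eta/T$, and hence $|\dot x_2|<\eta/10$, on every full cell. At the last sampling time, the third requires $x_2\ge(3/20-o(1))\eta$, a contradiction. So for small $T$, every ZOH input has a violation larger than $T/400$.

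**Omnidirectional robot.** Let $f=0$ and
$$g_1=(\cos x_3,\sin x_3,0),\qquad g_2=(-\sin x_3,\cos x_3,0),\qquad g_3=(0,0,1).$$
Let $U$ be the unit ball of the $p$-norm. The system is fully actuated, and $[g_3,g_1]=g_2$. For $p=2$, Theorem 3(a) gives $\delta(T)\asymp T^2$. For $p=\infty$, the facet $u_2=1$ is not involutive, so $\delta(T)\asymp T$.

Now let $4<p<\infty$. Clarkson's inequality gives $\|y-o(\ell)\|^p\le C\sigma_\ell(y)$ for unit $\ell$. Hence
$$\kappa(\eta)\le\sup_{\sigma\ge0}\,(C\eta\sigma^{2/p}-\sigma)\le C\eta^{p/(p-2)} .$$
Conversely, take $\ell=(0,1,0)$ and the triangle with vertices $(0,1,0)$, $(0,s,r)$, $(r,s,0)$, where $s=(1-r^p)^{1/p}$. By (2), $\kappa(\eta)\ge\eta r^2-r^p$, and the choice $r^{p-2}=\eta/2$ matches the upper bound. Theorem 3(c) gives
$$\delta(T)\asymp T^{p/(p-2)} .$$
Thus one vehicle realizes every exponent in $[1,2]$ as the shape of its input set varies.

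## V. Conclusions

We determined the order of the worst-case physical margin on a finite horizon for polytopic and strongly convex input sets, and its exponent for semialgebraic ones. The margin is never of smaller order than $T^2$. For polytopic and strongly convex sets it has this order exactly when all faces are involutive, and it is linear otherwise.

Three questions remain open. In the second alternative of Theorem 3(d), we have the exponent but not matching constants. A particular fixed family of constraints may need less than the worst-case margin. Infinite horizons are covered only under the return condition of Remark 2.
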